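# How Far Apart Can Survival Curves Be When $k$ Effect Measures Vanish?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two survival curves can differ substantially although every reported effect measure takes its null value. We quantify this for continuous event-time distributions, using the root-mean-square (Cramér–von Mises) distance between the curves. For the Mann–Whitney effect combined with the median-split temporal contrast of Langthaler, Ma and Beck, the largest concealed distance is exactly $1/\sqrt{24}$. Both effects are linear in one distribution when the other is fixed. We prove that for any $k$ effects of this kind the supremum of the concealed distances is at least $1/\{\sqrt6\,(k+1)\}$, and we construct $k$ such effects for which it equals $1/(\sqrt6\,k)$. Adding quantile splits cannot bring it below $1/\{\sqrt3\,(k+1)\}$. Neither can any continuous summary that changes sign when the groups are exchanged. Treating the groups asymmetrically thus gains exactly a factor $\sqrt2$ among these classes as $k\to\infty$. The lower bound comes from a martingale of repeated Hobby–Rice bisections.

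## 1 Introduction

When hazards are not proportional, a treatment effect is often reported as a short list of numbers. Typical entries are survival differences at landmark times, differences in restricted mean survival (Royston and Parmar, 2013) and weighted log-rank statistics (Brendel et al., 2014). Langthaler, Ma and Beck (2026) propose a list of length two for right-censored data. It consists of the Mann–Whitney effect $\theta$ and a contrast $O$ between early and late follow-up, split at the median of one group. They point out that other quantiles may serve as split points, and that the method is not meant to detect every difference. This raises two questions: how large a difference can it miss, and how much better could another list do?

The existence of missed alternatives is well understood. Beck, Langthaler and Bathke (2025) study what $O$ adds to $\theta$ and determine the joint range of the two effects. Grendar (2026) discusses the alternatives at which the functional underlying a test vanishes. Janssen (2000) shows that even omnibus tests concentrate their local power on finitely many directions. Our question concerns the size of the missed alternatives under the best choice of effects.

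Related problems arise in the theory of moments and widths (Karlin and Studden, 1966; Pinkus, 1985). It is known that $k$ moments determine a distribution on an interval up to Wasserstein distance of order $1/k$ (Kong and Valiant, 2017). For $k$ linear effects, standard arguments place the smallest possible concealed squared distance between
$$
\frac1{12(k+1)^2}\qquad\text{and}\qquad\frac1{3(k+1)^2}.
$$
The lower bound follows from one application of the theorem of Hobby and Rice (1965), or from Carathéodory's theorem and the quantization error of the uniform law (Graf and Luschgy, 2000). The upper bound follows by comparing the curves at equally spaced quantiles. Such arguments often give exact constants for centrally symmetric function classes. The distribution functions, however, do not form a symmetric set around a given one; see Novak (1995) on widths of nonsymmetric convex classes. To our knowledge, the correct constant has not been determined.

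We show that it is $1/6$. For continuous distributions and effects that are linear in one of them, we give an explicit list of $k+1$ effects that no list of $k$ effects can beat. We then show that quantile splits, polynomial scores and continuous antisymmetric summaries cannot improve on $1/3$. The contrast $O$ uses only one group as its reference, and such asymmetry is therefore necessary for a continuous summary to be optimal when $k\ge3$. We also obtain the exact asymptotic constant for limited follow-up, for weighted distances and at nonzero effects.

### Motivating Example

Divide follow-up into four consecutive periods. One third of the treatment group dies in the first period, and three quarters of the control group die in the second. The rest of the treatment group dies in the third period, and the rest of the control group in the fourth. Then $(\theta,O)=(1/2,1/2)$, as for identical curves. Yet the survival advantage of treatment at the ends of the first three periods is $-1/3$, $5/12$ and $-1/4$. Proposition 1 shows that this is a worst case for $(\theta,O)$.

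## 2 Statistical Model

Let $\mathcal F$ be the set of continuous distribution functions on $(0,\infty)$. The event times in the two groups are $T\sim F$ and $U\sim G$, with $F,G\in\mathcal F$. We measure the distance between the survival curves by
$$
d(F,G)^2=\int(F-G)^2\,dG.
$$
Since $\int(F-G)^2\,d(F-G)=0$, the integrator $G$ may be replaced by $F$ or by any mixture of the two. In particular, $d$ is symmetric. Our theorems concern population effects, so the lower bounds apply whatever the sample size and the censoring.

### 2.1 Nonparametric effects

**Definition 1.** A *summary* of dimension $k$ is a map $\Psi:\mathcal F^2\to\mathbb R^k$ with $\Psi(G,G)=0$ for all $G$. A pair with $\Psi(F,G)=0$ is *blind*. The *blind radius* of $\Psi$ is
$$
\rho(\Psi)=\sup\{d(F,G):\Psi(F,G)=0\}.
$$

Some restriction on $\Psi$ is needed, since $d$ itself has blind radius zero. We consider two classes of signed effects.

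**Definition 2.** Let $0\le\lambda\le1/2$ and $H=\lambda F+(1-\lambda)G$. A summary is *linear with reference $H$*, written $\Psi\in\mathcal L_{k,\lambda}$, if
$$
\Psi(F,G)=\int g_H\,d(F-G).
$$
Here the bounded Borel score $g_H:[0,\infty)\to\mathbb R^k$ may depend on $H$ in any way.

A summary is *continuous antisymmetric*, written $\Psi\in\mathcal A_k$, if it is continuous in total variation and $\Psi(G,F)=-\Psi(F,G)$. It need not be linear.

The main case is $\lambda=0$, where the reference is $G$. Positive $\lambda$ corresponds to linear rank statistics with a fraction $\lambda$ of the subjects in the first group.

Put $H^{-1}(v)=\sup\{t:H(t)\le v\}$. The distribution function of $H(T)$ is $R=F\circ H^{-1}$. For $\lambda=0$, $H(T)$ is the population version of the placement of Orban and Wolfe (1982). Since $F-H=(1-\lambda)(F-G)$,
$$
(1-\lambda)^2d(F,G)^2=\int_0^1\{R(v)-v\}^2\,dv. \tag{1}
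$$

### 2.2 Interpretation and Special Cases

For $0<p<1$, the Mann–Whitney effect and the quantile-split contrast of Langthaler, Ma and Beck (2026) are
$$
\theta=\int_0^1R=\int(1-G)\,dF,\qquad
O_p=\frac1{1-p}\int_p^1R-\frac1p\int_0^pR=\int\min\Big\{\frac Gp,\frac{1-G}{1-p}\Big\}\,dF, \tag{2}
$$
where $R=F\circ G^{-1}$ and $O=O_{1/2}$. Each equals $1/2$ when $F=G$. The centered vector
$$
\psi=(\theta-1/2,\;O-1/2)^\top
$$
therefore belongs to $\mathcal L_{2,0}$.

The class $\mathcal L_{k,0}$ also contains all lists of landmark differences, restricted mean differences and centered pairwise comparisons with bounded kernels. Examples of continuous antisymmetric effects are $\theta-1/2$, restricted mean differences and $O(F,G)-O(G,F)$.

**Proposition 1.** The blind radius of $\psi$ is $1/\sqrt{24}$. It is attained by the motivating example.

*Proof.* See Section S1.4.

### 2.3 Construction

Divide $[0,1]$ into $k$ equal cells with endpoints $c_i=i/k$. Define
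$$
L_i=R(c_i)-c_i\quad(1\le i\le k-1),\qquad
C_k=\sum_{i=1}^k\int_{c_{i-1}}^{c_i}(c_{i-1}+c_i-2v)\{R(v)-v\}\,dv,
$$
and set
$$
\Psi^*_{k,\lambda}=(L_1,\dots,L_{k-1},C_k)^\top.
$$
By Fubini's theorem, $\Psi^*_{k,\lambda}\in\mathcal L_{k,\lambda}$.

For $\lambda=0$, the $L_i$ are survival differences at quantiles of $G$. The last coordinate forms an early-minus-late contrast inside every cell and reports only the sum. When the $L_i$ vanish, a cell contributes most to the distance if its control events lie at one of its ends. Both ends move $C_k$ in the same direction, so these worst cases cannot cancel one another.

### 2.4 Lower and Upper Bounds

**Theorem 1 (Linear summaries).** Let $k\ge1$ and $j\ge1$ be integers.

(a) We have
$$
\frac1{6(k+1)^2}\;\le\;\inf_{\Psi\in\mathcal L_{k,0}}\rho(\Psi)^2\;\le\;\rho(\Psi^*_{k,0})^2=\frac1{6k^2}.
$$
The lower bound remains valid if $G\in\mathcal F$ is fixed and only $F$ varies.

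(b) If blind pairs are required to satisfy $dF/dG\le2^j$, the lower and upper bounds in (a) hold after multiplication by $1-2^{-j}$.

(c) For $\lambda=2^{-j}$,
$$
\frac1{6(1-\lambda)(k+1)^2}\;\le\;\inf_{\Psi\in\mathcal L_{k,\lambda}}\rho(\Psi)^2\;\le\;\rho(\Psi^*_{k,\lambda})^2\le\frac1{6(1-\lambda)k^2}.
$$

*Proof.* See Section S1.1.

In each part, the lower bound for $k$ effects equals the upper bound for $k+1$. The construction therefore wastes at most one coordinate.

**Remark 1.** The lower bounds use only that the scores are integrable under the reference distribution. They also hold if each score is chosen after seeing the values of the preceding effects: apply the theorem to the scores that are chosen when all these values are zero.

The next theorem shows that the familiar ways of lengthening the list do not reach the constant $1/6$. Its proof adapts classical Borsuk–Ulam and quadrature arguments. Recall that continuous functions $1,g_1,\dots,g_k$ form a Chebyshev system on $[0,1]$ if every nontrivial linear combination has at most $k$ zeros. The monomials are an example.

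**Theorem 2 (Antisymmetric summaries and quantile splits).** The inequality
$$
\rho(\Psi)^2\ge\frac1{3(k+1)^2}
$$
holds in each of the following cases.

(a) $\Psi\in\mathcal A_k$. Equality is attained in this class.

(b) $\Psi$ has coordinates $\theta-1/2$ and $O_{p_i}-1/2$, where $0<p_1<\dots<p_{k-1}<1$.

(c) $\Psi$ has coordinates $\int g_i(G)\,d(F-G)$, where $1,g_1,\dots,g_k$ is a Chebyshev system on $[0,1]$.

*Proof.* See Section S1.2.

Since $(k+1)^2<2k^2$ for $k\ge3$, the summary $\Psi^*_{k,0}$ then has a strictly smaller blind radius than all of these.

### 2.5 Limited Follow-up and Nonzero Effects

Under censoring, often only an initial part of the curves is identified. One may also ask how closely a nonzero value of a summary determines a curve. Both questions are covered by a weighted version of the problem.

Fix $F_0,G\in\mathcal F$ and a Riemann integrable weight $w:[0,1]\to[0,\infty)$. Define
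$$
B_k=\inf_{\Psi\in\mathcal L_{k,0}}\;\sup\Big\{\int(F-F_0)^2\,w(F_0)\,dF_0:\;F\in\mathcal F,\ \Psi(F,G)=\Psi(F_0,G)\Big\}.
$$
Here the summary may be tailored to $F_0$, $G$ and $w$.

**Theorem 3 (Weighted distances).** We have
$$
\lim_{k\to\infty}k^2B_k=\frac16\Big(\int_0^1w(v)^{1/3}\,dv\Big)^3.
$$
If $w$ vanishes on $(q,1]$, where $0<q<1$, the same limit is obtained with scores that are constant after time $F_0^{-1}(q)$.

*Proof.* See Section S1.3.

For example, take $F_0=G$ and restrict the distance $d$ to follow-up until the $q$-quantile of $G$. The limit is then $q^3/6$. If $F_0$ has a positive continuous density $f_0$ on $[0,\tau]$, the limit for the loss $\int_0^\tau(F-F_0)^2\,dt$ is $\frac16(\int_0^\tau f_0^{2/3}\,dt)^3$.

### 2.6 Consequences for Joint Inference

Let $N$ be the total sample size. Suppose that at a blind pair $\sqrt N\,\widehat\Psi$ has a centered normal limit, and that the covariance estimator used for testing converges in probability to a positive definite matrix. With probability tending to one, the acceptance regions of the Wald and max-$t$ tests then contain a fixed ball around zero. Their power at that pair stays bounded away from one.

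In the other direction, the guarantee for $\Psi^*_{k,0}$ does not require the effects to vanish exactly.

**Remark 2.** Let $\lambda=0$ and suppose that $|L_i|\le\varepsilon$ for all $i$. Then
$$
d(F,G)^2\le\frac1{6k^2}+C_k+\frac\varepsilon k+\varepsilon^2. \tag{3}
$$
Simultaneous confidence limits for the $k$ effects thus give an upper confidence limit for $d$ with at least the same coverage.

*Proof.* See Section S1.1.

## 3 Numerical Comparison

Table 1 evaluates the bounds for the blind radius.

| $k$ | Lower bound for $\mathcal L_{k,0}$ | Radius of $\Psi^*_{k,0}$ | Lower bound of Theorem 2 |
|---|---|---|---|
| 2 | 0.136 | 0.204 | 0.192 |
| 3 | 0.102 | 0.136 | 0.144 |
| 5 | 0.068 | 0.082 | 0.096 |
| 10 | 0.037 | 0.041 | 0.052 |

*Table 1. Bounds on the root-mean-square distance concealed by $k$ effects.*

The vector $\psi$ has radius $0.204$, and no member of $\mathcal L_{2,0}$ has less than two thirds of this radius. To guarantee $d\le0.05$ at every blind pair, a summary in $\mathcal L_{k,0}$ needs at least eight effects, and nine suffice. The summaries of Theorem 2 need at least eleven.

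## 4 Discussion

We have determined, up to one coordinate, how many linear effects are needed to control the root-mean-square distance between two survival curves. Two features of the contrast $O$ reappear in the optimal construction: a one-group reference and a comparison of early with late. Repeating that comparison at more split points is inefficient for this purpose. It is better to report landmark differences and to pool all local early–late contrasts into one number.

The criterion is a worst case, and the pairs constructed for the lower bounds may cross many times. The results do not rank summaries under shape restrictions such as a single crossing, and they do not compare sampling variances.

Three questions remain open here. We have not closed the gap between $k$ and $k+1$ in Theorem 1(a). We have not matched the upper bound in Theorem 1(c) for other values of $\lambda$. For the area between the curves, Section S2 shows that asymmetry again helps, but does not identify the optimal constant.

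---

# Supplementary Material

## S1 Proofs

We write $|A|$ for Lebesgue measure and ignore finite sets when partitioning $[0,1]$. We use the theorem of Hobby and Rice (1965) in the following form:

> For $n$ integrable functions on $[0,1]$, there is a step function $\sigma:[0,1]\to\{-1,1\}$ with at most $n$ sign changes that is orthogonal to all of them.

Every finitely supported probability measure on $[0,1]$ is the law of $G(T)$ for some $F,G\in\mathcal F$. Indeed, for each atom $v$, let $G$ equal $v$ on a time interval, and let $F$ spread the mass of the atom over that interval.

**Lemma S1.** Let $[0,1]$ be partitioned into $e+m$ intervals, and let $z$ be affine with slope $\pm1$ on each. Suppose that on $e$ of them $z$ tends to zero at an endpoint. If $e+2m\le n$, then for $p\ge1$,
$$
\int_0^1|z|^p\ge\frac1{(p+1)n^p}.
$$

*Proof.* An interval of length $\ell$ contributes $\ell^{p+1}/(p+1)$ if $z$ tends to zero at an endpoint. In any case it contributes at least $2(\ell/2)^{p+1}/(p+1)$. The integral is therefore at least $\sum_i x_i^{p+1}/(p+1)$ for at most $n$ nonnegative numbers $x_i$ with sum one. Jensen's inequality gives the claim. ∎

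**Lemma S2.** Let $R$ be a distribution function on $[0,1]$ with $a\le R\le b$ on $(a,b)\subset[0,1]$, and put $h=b-a$. Then
$$
\int_a^b\{R(v)-v\}^2\,dv\le\frac{h^3}6+\int_a^b(a+b-2v)\{R(v)-v\}\,dv.
$$
If also $R(a)=a$, $R(b)=b$ and $\gam\,dR\le dv$ for some $\gamma>0$, the term $h^3/6$ may be replaced by $(1-\gamma)h^3/6$.

*Proof.* Put $P(x)=(x-a)(b-x)$. Taylor's formula for this quadratic gives
$$
\{R(v)-v\}^2=P(v)+(a+b-2v)\{R(v)-v\}-P(R(v)). \tag{S1}
$$
Integrate, using $\int_a^bP=h^3/6$ and $P(R)\ge0$. Under the additional assumptions, $R$ is Lipschitz with constant $1/\gamma$, and
$$
\int_a^bP(R)\,dv\ge\gamma\int_a^bP(R)\,dR=\gamma h^3/6. \qquad∎
$$

For a finite union of intervals $A\subset[0,1]$ with $|A|>0$, let
$$
R_A(x)=\frac{|A\cap[0,x]|}{|A|},\qquad E(A)=\int_0^1\{R_A(x)-x\}^2\,dx.
$$
Given integrable functions $g_1,\dots,g_k$, call $A$ *balanced* if $\int_Ag_i=|A|\int_0^1g_i$ for every $i$.

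Repeated bisection into balanced sets is familiar from necklace splitting (Alon and West, 1986; Alon, 1987). The next lemma adds the observation that each bisection forces a definite increase in the mean of $E$, and that these increases sum to a sharp bound.

**Lemma S3.** For any integrable $g_1,\dots,g_k$ and any $j\ge1$, there is a partition $\mathcal P_j$ of $[0,1]$ into $2^j$ balanced sets of measure $2^{-j}$ such that
$$
2^{-j}\sum_{A\in\mathcal P_j}E(A)\ge\frac{1-2^{-j}}{6(k+1)^2}. \tag{S2}
$$
The right-hand side is best possible for every $k$ and $j$.

*Proof.* Let $A$ be balanced, with $|A|=\alpha$, and let $Q_A$ be the quantile function of $R_A$. Apply the Hobby–Rice theorem to the $k+1$ functions
$$
1,\quad g_1\circ Q_A,\quad\dots,\quad g_k\circ Q_A.
$$
With the resulting sign function $\sigma$, define
$$
z(v)=\int_0^v\sigma,\qquad A^\pm=\{x\in A:\sigma(R_A(x))=\pm1\}.
$$
On $A$, the substitution $v=R_A(x)$ has $dx=\alpha\,dv$. For $g\in\{1,g_1,\dots,g_k\}$ it gives
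$$
\int_{A^\pm}g=\frac\alpha2\int_0^1(1\pm\sigma)\,g\circ Q_A=\frac12\int_Ag.
$$
Thus $A^+$ and $A^-$ are balanced finite unions of intervals, each of measure $\alpha/2$. The same substitution gives
$$
R_{A^\pm}(x)=\int_0^{R_A(x)}(1\pm\sigma)=R_A(x)\pm z(R_A(x)). \tag{S3}
$$
Choosing the sign by a fair coin is therefore a martingale step. The cross terms cancel when we average the squares, so
$$
\frac{E(A^+)+E(A^-)}2-E(A)=\int_0^1z(R_A(x))^2\,dx\;\ge\;\int_Az(R_A(x))^2\,dx=\alpha\int_0^1z^2. \tag{S4}
$$

Since $\sigma$ is orthogonal to the constants, $z(0)=z(1)=0$. Hence $z$ has between $2$ and $k+2$ affine pieces, each of slope $\pm1$. Lemma S1, with $e=2$ and $n=2(k+1)$, yields
$$
\int_0^1z^2\ge\frac1{12(k+1)^2}.
$$
Start from $A=[0,1]$, for which $E(A)=0$, and bisect all sets for $j$ rounds. Summing (S4) shows that the mean of $E$ over the final partition is at least
$$
\frac{1+\frac12+\dots+2^{-(j-1)}}{12(k+1)^2}=\frac{1-2^{-j}}{6(k+1)^2}.
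$$

For sharpness, let $g_i$ be the indicator of $[0,i/(k+1)]$. A balanced set of measure $2^{-j}$ then satisfies the assumptions of Lemma S2, with $\gamma=2^{-j}$, on each of the $k+1$ equal cells. For any partition into such sets, the mean of $R_A(x)$ is $x$. The linear terms in Lemma S2 therefore average to zero, and the reverse of (S2) holds. ∎

The limit $1/\{6(k+1)^2\}$ in (S2) is the mean squared discrepancy of a stratified sample with one uniform point in each of $k+1$ equal cells.

### S1.1 Proof of Theorem 1 and Remark 2

*Lower bounds.* Fix $\Psi\in\mathcal L_{k,\lambda}$ and a reference distribution $H\in\mathcal F$. Apply Lemma S3 to the coordinates of $g_H\circ H^{-1}$. Some balanced set $A$ of measure $2^{-j}$ satisfies
$$
E(A)\ge\frac{1-2^{-j}}{6(k+1)^2}.
$$
Put $F=R_A\circ H$. This is the continuous distribution function of $H^{-1}(V)$, where $V$ is uniform on $A$. Consequently,
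$$
\frac{dF}{dH}\le2^j,\qquad\int g_H\,d(F-H)=0,\qquad\int(F-H)^2\,dH=E(A).
$$

For $\lambda=0$, take $G=H$. The pair is blind, which proves the lower bound in (b). Letting $j\to\infty$ proves the lower bound in (a), for each fixed $G$.

For $\lambda=2^{-j}$, take $G=(H-\lambda F)/(1-\lambda)$. The bound on $dF/dH$ shows that $G\in\mathcal F$. The pair has reference $H$ and is blind. By (1), $d(F,G)^2=E(A)/(1-\lambda)^2$, which proves the lower bound in (c).

*Upper bounds.* If $\Psi^*_{k,\lambda}(F,G)=0$, monotonicity gives $c_{i-1}\le R\le c_i$ on $(c_{i-1},c_i)$. Sum Lemma S2 over the $k$ cells. The linear terms add up to $C_k=0$, so
$$
\int_0^1\{R(v)-v\}^2\,dv\le\frac{1-\gamma}{6k^2}
$$
whenever $\gamma\ge0$ and $\gamma\,dR\le dv$. We may take $\gamma=0$ in (a), $\gamma=2^{-j}$ in (b) and $\gamma=\lambda$ in (c). Equation (1) now gives the three upper bounds.

For the equality in (a), let $h=1/k$. Let the law of $G(T)$ have one atom of mass $h$ in each cell, at distance $h/\sqrt{12}$ from its center. All $L_i$ vanish, and
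$$
d(F,G)^2=k\Big(\frac{h^3}{12}+h\,\frac{h^2}{12}\Big)=\frac1{6k^2}.
$$
In (S1), $P(R)=0$ on every cell. Integration therefore gives $C_k=0$, so the pair is blind.

*Remark 2.* If all $|L_i|\le\varepsilon$, then $c_{i-1}-\varepsilon\le R\le c_i+\varepsilon$ on the $i$th cell. Hence $-P(R)\le\varepsilon(h+\varepsilon)$. Integrating (S1) over all cells gives (3). ∎

### S1.2 Proof of Theorem 2

(a) For $x\in\mathbb R^{k+1}$ with $\sum_i|x_i|=1$, divide the time interval $[0,1]$ into consecutive intervals of lengths $|x_i|$. Let $F_x$ have density $2$ on the first half of the $i$th interval if $x_i>0$, on its second half if $x_i<0$, and density zero elsewhere. Let $G_x$ have density $2$ on the remaining halves.

The map $x\mapsto(F_x,G_x)$ is continuous in total variation, because an interval has length zero when its sign changes. Also $(F_{-x},G_{-x})=(G_x,F_x)$. Thus $x\mapsto\Psi(F_x,G_x)$ is a continuous odd map from a $k$-sphere to $\mathbb R^k$, and it has a zero by the Borsuk–Ulam theorem.

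The mixture $(F_x+G_x)/2$ is uniform. On the $i$th interval, $|F_x-G_x|$ is a tent of height $|x_i|$. Therefore
$$
d(F_x,G_x)^2=\frac13\sum_i|x_i|^3\ge\frac1{3(k+1)^2}.
$$

For equality, let $H=(F+G)/2$ and report $F-G$ at the times $H^{-1}(i/(k+1))$, $1\le i\le k$. This summary is antisymmetric. As a function of $H$, the difference $F-G$ is $2$-Lipschitz. Changing $F$ and $G$ uniformly by at most $\varepsilon$ therefore changes each coordinate by at most $4\varepsilon$, which proves continuity. At a blind pair, $|F-G|$ lies below a tent of height $1/(k+1)$ on each of the $k+1$ cells. Hence $d^2\le1/\{3(k+1)^2\}$.

(b), (c) It suffices to find a law for $G(T)$ that gives the scores the same means as the uniform law and consists of $s$ interior atoms and $r$ endpoint atoms, with
$$
2s+r=k+1. \tag{S5}
$$
Indeed, $R(v)-v$ then has slope $-1$ on $s+1$ intervals. It tends to zero at each endpoint of $[0,1]$ that carries no atom. Lemma S1 applies with $e=2-r$, $m=s-1+r$ and $n=k+1$.

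In case (c), such a law is a principal representation of the moments of the uniform distribution. For a Chebyshev system of $k+1$ functions, every probability measure with infinite support has a representation satisfying (S5) (Karlin and Studden, 1966, Chapter II).

In case (b), put $p_0=0$ and $p_k=1$. By (2), the scores are continuous and affine between these knots. The trapezoidal rule, which puts positive masses at $p_0,\dots,p_k$, integrates them exactly. Merge the masses at $p_0,p_1$ into one atom at their barycenter, then those at $p_2,p_3$, and so on. This preserves all score means. If $k$ is odd, it leaves $(k+1)/2$ interior atoms. If $k$ is even, it leaves $k/2$ interior atoms and an atom at $1$. In both cases (S5) holds. ∎

### S1.3 Proof of Theorem 3

In this proof, $R$ is the distribution function of $F_0(T)$. The loss equals $\int_0^1w(v)\{R(v)-v\}^2\,dv$, and the constraint is $\int g_G\,d(F-F_0)=0$.

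*Lower bound.* Let $0\le u\le w$ be a step function, constant on intervals $J_1,\dots,J_M$ that partition $[0,1]$. Run the bisections of Lemma S3 for the $k$ coordinates of $g_G\circ F_0^{-1}$ and the indicators of the $J_l$. The indicators span the constants, so each $\sigma$ can be chosen with at most $k+M$ sign changes.

Every resulting set $A$ satisfies $|A\cap J_l|=|A||J_l|$. Thus $R_A$ maps $A\cap J_l$ onto $J_l$, up to null sets. By (S3), bisecting $A$ increases the mean loss with weight $u$ by
$$
\int_0^1u(x)\,z(R_A(x))^2\,dx\ge|A|\int_0^1uz^2.
$$
The sign changes and the endpoints of the $J_l$ cut $[0,1]$ into at most $k+2M$ intervals. On each such interval $I$, the weight $u$ is constant and $z$ has slope $\pm1$, so $\int_Iuz^2\ge(\int_Iu^{1/3})^3/12$. Jensen's inequality gives
$$
\int_0^1uz^2\ge\frac{\big(\int_0^1u^{1/3}\big)^3}{12(k+2M)^2}.
$$
All the distributions $F=R_A\circ F_0$ satisfy the constraint. Summing over $j$ rounds and letting $j\to\infty$, we obtain
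$$
B_k\ge\frac{\big(\int_0^1u^{1/3}\big)^3}{6(k+2M)^2}.
$$
Multiply by $k^2$, let $k\to\infty$, and then take the supremum over $u$. Since $w^{1/3}$ is Riemann integrable, this proves the lower bound.

*Upper bound.* Suppose that $w$ vanishes on $(q,1]$, allowing $q=1$. Let $u\ge w$ be a positive step function on $[0,q]$, equal to $u_l$ on $J_l$. Put $W=\int_0^qu^{1/3}$. For large $k$, divide $J_l$ into
$$
n_l=\big\lfloor(k-1)u_l^{1/3}|J_l|/W\big\rfloor
$$
equal cells. There are at most $k-1$ cells in total.

Use one effect to fix $R$ at the right endpoint of each cell. Use one more to fix the sum of the linear terms in Lemma S2, weighted by the values of $u$. Fill any unused coordinates with zeros. The corresponding scores are bounded functions of $F_0(t)$, and they vanish when $F_0(t)>q$. By Lemma S2, the loss of every compatible $F$ is at most
$$
\sum_l\frac{u_l|J_l|^3}{6n_l^2}=\frac{W^3+o(1)}{6k^2}.
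$$
Let $k\to\infty$ and then take the infimum over $u$. ∎

### S1.4 Proof of Proposition 1

By (2), a pair is blind for $\psi$ exactly when
$$
\int_0^{1/2}R=\int_{1/2}^1(1-R)=\frac18.
$$
Restrict the law of $G(T)$ to either $[0,1/2]$ or $(1/2,1]$. Let $\nu$ be the image of this restriction under $v\mapsto y=|v-1/2|$, and write $m$ for its mass. The blindness conditions say that $\int y\,d\nu=1/8$ for both halves. Since $y\le1/2$, each half has mass at least $1/4$, so $1/4\le m\le3/4$.

Put $m_2=\int y^2\,d\nu$. The Cauchy–Schwarz inequality and $y\le1/2$ give
$$
\frac1{64m}\le m_2\le\frac1{16}.
$$
The contribution of this half to $d^2$ is
$$
\begin{aligned}
I&=\int_0^{1/2}\{\nu((y,1/2])-(1/2-y)\}^2\,dy\\
&=\iint\min(y,y')\,d\nu\,d\nu+m_2-\frac1{12}\\
&=\frac m8-\frac12\iint|y-y'|\,d\nu\,d\nu+m_2-\frac1{12}.
\end{aligned}
$$
Now $|y-y'|/2\ge(y-y')^2$, and $\iint(y-y')^2\,d\nu\,d\nu=2m\,m_2-1/32$. Hence
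$$
I\le\frac m8+(1-2m)m_2-\frac5{96}.
$$
If $m\le1/2$, the upper bound on $m_2$ gives $I\le1/96$. If $1/2\le m\le3/4$, the lower bound on $m_2$ gives
$$
I\le\frac m8+\frac1{64m}-\frac1{12}\le\frac1{32},
$$
because the middle expression increases on this range. At least one half has mass at most $1/2$. Therefore $d^2\le1/96+1/32=1/24$.

In the motivating example, $G(T)$ has mass $3/4$ at $1/3$ and mass $1/4$ at $1$. Equation (2) gives $\theta=O=1/2$, and
$$
d^2=\frac13\Big\{\Big(\frac13\Big)^3+\Big(\frac5{12}\Big)^3+\Big(\frac14\Big)^3\Big\}=\frac1{24}. \qquad∎
$$

## S2 Additional Remarks

**Remark S1.** Define $\rho_1$ like $\rho$, with $d$ replaced by the rank-scale area $\int|F-G|\,dG$. Then
$$
\frac1{4(k+1)}\le\inf_{\Psi\in\mathcal L_{k,0}}\rho_1(\Psi)\le\frac1{3k},\qquad
\min_{\Psi\in\mathcal A_k}\rho_1(\Psi)=\frac1{2(k+1)}.
$$

*Proof.* The first bisection in Lemma S3 gives a blind pair with $R(v)-v=z(v)$. Lemma S1 with $p=1$ proves the first lower bound.

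For a blind pair of $\Psi^*_{k,0}$, consider a cell $[a,b]$ of length $h=1/k$. Bounding the convex function $x\mapsto|x-v|$ by its chord over $[a,b]$ gives
$$
h\,|R(v)-v|\le2(v-a)(b-v)+(a+b-2v)\{R(v)-v\}.
$$
Integrating and summing over the cells bounds the area by $h/3+C_k/h=1/(3k)$.

Finally, $\int|F-G|\,d(F-G)=0$, so the area can be computed under $(F+G)/2$. The proof of Theorem 2(a) then applies with tent areas $x_i^2/2$ in place of $|x_i|^3/3$. ∎

## References

Alon, N. (1987). Splitting necklaces. *Advances in Mathematics* 63, 247–253.

Alon, N. and West, D. B. (1986). The Borsuk–Ulam theorem and bisection of necklaces. *Proceedings of the American Mathematical Society* 98, 623–628.

Beck, J., Langthaler, P. B. and Bathke, A. C. (2025). Combining stochastic tendency and distribution overlap towards improved nonparametric effect measures and inference. *Scandinavian Journal of Statistics* 52, 1138–1175.

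Brendel, M., Janssen, A., Mayer, C.-D. and Pauly, M. (2014). Weighted logrank permutation tests for randomly right censored life science data. *Scandinavian Journal of Statistics* 41, 742–761.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Grendar, M. (2026). Detection coherence of tests. arXiv:2608.11177.

Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society* 16, 665–670.

Janssen, A. (2000). Global power functions of goodness of fit tests. *Annals of Statistics* 28, 239–253.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics* 45, 2218–2247.

Langthaler, P. B., Ma, J. and Beck, J. (2026). Detecting early and late divergences in survival curves using nonparametric effect measures. arXiv:2609.02596.

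Novak, E. (1995). Optimal recovery and $n$-widths for convex classes of functions. *Journal of Approximation Theory* 80, 390–408.

Orban, J. and Wolfe, D. A. (1982). A class of distribution-free two-sample tests based on placements. *Journal of the American Statistical Association* 77, 666–672.

Pinkus, A. (1985). *$n$-Widths in Approximation Theory*. Springer.

Royston, P. and Parmar, M. K. B. (2013). Restricted mean survival time: an alternative to the hazard ratio for the design and analysis of randomized trials with a time-to-event outcome. *BMC Medical Research Methodology* 13, 152.
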